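\documentclass[10pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\map}{\widehat\theta}
\newcommand{\lap}{\widehat\pi}
\newcommand{\eps}{\varepsilon}
\newcommand{\kmax}{\kappa_{\max}}
\DeclareMathOperator{\TV}{TV}
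\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Sharp worst-case accuracy of the Laplace approximation\\ in inverse problems with an arbitrary prior basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Katsevich and Spokoiny proved dimension-free bounds on the Laplace approximation (LA) in a generalized linear inverse problem, for a Gaussian prior that is diagonal in the singular basis of the forward operator. We determine what remains true when the prior variances are given but the basis is arbitrary. We assume that the operator smooths by exactly $\beta d$ derivatives on $[0,1]^d$ with $\beta>1/2$, that the noise is skewed (Poisson, for example), and that the truth lies in the unit Cameron--Martin ball. We find the worst-case expected total variation error up to constants, as an explicit function of the variances. For $n$ observations on a grid, variances $k^{-2\gamma}$ and sufficiently many basis functions, it is $1\wedge n^{-1/2+1/(2\beta+2\min(\beta,\gamma))}$, with an extra factor $\sqrt{\log n}$ when $\gamma=\beta$. Thus faster decay of the variances stops helping at $\gamma=\beta$. The lower bound applies to every Gaussian approximation. For the Volterra operator and $\gamma\ge1$, one fixed reordering of the Haar basis attains it up to logarithmic factors.
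\end{abstract}

\noindent\textbf{AMS 2020 Subject Classification:} 62F15, 62E17, 62G20

\smallskip
\noindent\textbf{Keywords:} Laplace approximation, Bayesian inverse problems, non-commuting priors, leverage scores, lower bounds

\section{Introduction}

A centered Gaussian prior consists of a sequence of variances and an orthonormal basis to which they are attached. In an inverse problem with non-Gaussian noise, such a prior leads to a non-Gaussian posterior, which is often replaced by its Laplace approximation (LA). Katsevich and Spokoiny~\cite{KS} gave guarantees for this replacement that do not deteriorate with the number of unknowns. They attach the variances to the singular functions of the forward operator, and they point out that this is a simplification. Priors built from wavelets, finite elements or local length scales are usually not of this form. In this paper we determine how accurate the LA can be guaranteed to be when nothing is known about the basis.

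The model is as follows. We observe independent variables $Y_1,\dots,Y_n$ from an exponential family with natural parameters $(\cR q)(x_j)$. Here the $x_j$ form a grid in $[0,1]^d$, and the linear operator $\cR$ smooths by $\beta d$ derivatives. The prior is the law of
\[
q=\sum_{k=1}^p\sigma_kZ_k\phi_k,\qquad Z_k\ \text{i.i.d.}\ \cN(0,1),
\]
where $\Phi=(\phi_k)_{k\le p}$ is orthonormal and $1\ge\sigma_1\ge\dots\ge\sigma_p>0$. Let $\pi\propto e^{-f}$ be the posterior of the coefficients of $q$, let $\map$ be its mode, and put $D_G^2=\nabla^2f(\map)$. The LA is $\lap=\cN(\map,D_G^{-2})$.

The general theorem of~\cite{KS} bounds the total variation (TV) distance between $\pi$ and $\lap$ by tail terms plus
\begin{equation}\label{eq:KSgen}
\tau_3(D)\,\Tr(D_G^{-2}D^2),\qquad\text{where } D\succ0,\quad \|D_G^{-1}D\|=1 .
\end{equation}
The factor $\tau_3(D)$ is a local $D$-weighted norm of $\nabla^3f$, and $D$ can be tuned. Take $d=1$, $\sigma_k=k^{-\gamma}$ and $p$ large, and let the $\phi_k$ be the eigenfunctions of $\cR^\top\cR$. Under conditions on the singular functions, on $\beta+\gamma$ and on the mode, tuning $D$ gives~\cite[Corollary 3.8]{KS}
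\begin{equation}\label{eq:KS}
\TV(\pi,\lap)\lesssim n^{-\frac12+\frac1{2\beta+2\gamma}+\frac1{4\beta+4\gamma-2}} .
\end{equation}
The exponent tends to $-1/2$ as $\gamma$ grows.

We show that for an arbitrary basis the error is governed by
\begin{equation}\label{eq:eps}
M_k=(n\sigma_k^2)^{1/(2\beta)},\qquad m=\max\{k\le p:\ M_k\ge k\},\qquad \eps^2=\frac1n\sum_{k=1}^mM_k .
\end{equation}
Assume that $\beta>1/2$, that the order of smoothing is exact, and that $n\sigma_1^2\ge1$. Assume also that the noise has nonzero skewness at parameter zero, and that the truth lies in the unit Cameron--Martin ball of the prior. Then for large $n$, the supremum of $\E\TV(\pi,\lap)$ over bases and truths is of order $1\wedge\eps$. For $\sigma_k=k^{-\gamma}$ and $p\ge n^{1/(2\beta+2\gamma)}$, we have
\begin{equation}\label{eq:three}
\eps\asymp
\begin{cases}
n^{-\frac12+\frac1{2\beta+2\gamma}}, & 0\le\gamma<\beta,\\[2pt]
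n^{-\frac12+\frac1{4\beta}}\sqrt{\log n}, & \gamma=\beta,\\[2pt]
n^{-\frac12+\frac1{4\beta}}, & \gamma>\beta .
\end{cases}
\end{equation}
Under these assumptions, our contributions are as follows.
\begin{enumerate}
\item We prove the upper bound $\eps$ for every basis. It needs no information about singular functions, and the boundedness of the fitted values is proved rather than assumed.
\item We construct a basis for which, with probability at least $1/2$, every Gaussian distribution is at distance $\gtrsim1\wedge\eps$ from the posterior. So no other Gaussian approximation, such as a variational one, has a better worst-case rate.
\item We show that the upper bound is out of reach of~\eqref{eq:KSgen}. In the setting of~\eqref{eq:three} with $\beta+\gamma>1$ and $\gamma<3\beta$, every choice of $D$ loses a power of $n$ on our example.
\end{enumerate}

\subsection{Application to Volterra-type operators}\label{sec:volterra}

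The main examples in~\cite{KS} are the operators on $L^2[0,1]$ for which $g=\cR q$ solves
\begin{equation}\label{eq:volterra}
ag'+bg=q,\qquad g(0)=0,
\end{equation}
with $a\in C^2[0,1]$ positive and $b\in C^1[0,1]$. They satisfy our assumptions with $d=\beta=1$. Table~\ref{tab} compares the two results for Poisson noise.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
 & Bound~\eqref{eq:KS}, singular basis & Exact worst case over all bases\\
\midrule
$0\le\gamma<1$ & not covered & $n^{-\gamma/(2+2\gamma)}$\\
$\gamma=1$ & not covered & $n^{-1/4}\sqrt{\log n}$\\
$\gamma>1$ & $n^{-1/2+1/(2\gamma+2)+1/(4\gamma+2)}$ & $n^{-1/4}$\\
\bottomrule
\end{tabular}
\caption{TV error of the LA for the operators~\eqref{eq:volterra}, with Poisson noise, $\sigma_k=k^{-\gamma}$ and $p\ge n$.}
\label{tab}
\end{table}

The exponents in the last row cross at $\gamma=(3+\sqrt{33})/4\approx2.19$. Below this value, \eqref{eq:KS} can be improved by a power of $n$ and extended to all bases at the same time. Above it, the rate in~\eqref{eq:KS} is false for general bases.

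The counterexample is simple. Let $\cR q(x)=\int_0^xq$. List the Haar basis so that the wavelets with support $[0,2^{-l}]$, $l=1,2,\dots$, occupy the odd positions in this order. This is a prior that has been refined near one point. For every $\gamma\ge1$ and $p\ge2\log_2n$, the LA error is then $n^{-1/4}$ up to logarithmic factors; see Theorem~\ref{thm:fixed} and Remark~\ref{rk:haar}.

\subsection{Related work}

The bound~\eqref{eq:KSgen} unifies results of Spokoiny~\cite{Spok}, Kasprzak, Giordano and Broderick~\cite{KGB}, and Katsevich~\cite{KatsBvM}. High-dimensional lower bounds for the LA were first obtained by Katsevich~\cite{KatsSkew}, for logistic and multinomial models. Pitt~\cite{Pitt} finds the limit law of $\log(\pi/\lap)$ in logistic and Poisson regression with balanced leverages. The saturation in~\eqref{eq:three} comes from leverages that are far from balanced. We use ideas from several of these papers, as detailed in Section~\ref{sec:compare}.

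Peiretti and Kasprzak~\cite{PK} obtain smaller error bounds in the inverse problem of~\cite{KS} with a skew-symmetric approximation, again in the singular basis. Their approximation is not Gaussian, so our lower bound does not apply to it. Alexander Katsevich~\cite{AKats} proves a Gaussian fluctuation limit for a finite-difference prior that need not commute with the forward operator, in a regime where the prior precision grows in proportion to the information in the data.

Non-commuting priors have been studied for posterior contraction under Gaussian noise~\cite{ALS,Mathe,GVY}. These works tie the prior to the operator through link conditions or smoothness scales, and we impose no such condition. We are not aware of an earlier sharp rate for the LA over all priors with given eigenvalues.

The main step of our upper bound, Theorem~\ref{thm:lev}, is in the spirit of Lieb's inequality for potentials of orthonormal functions~\cite{Lieb}. Splitting at a variable threshold and then integrating over the threshold is an idea of Rumin~\cite{Rumin}.

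\subsection*{Organization}
Section~\ref{sec:gen} gives upper and lower TV bounds for a generalized linear model with any design matrix. Section~\ref{sec:inv} states and proves the main results, on the inverse problem. Three supporting lemmas are proved in the appendices.

\subsection*{Notation}
We write $\|\cdot\|$ for Hilbert space and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For a third-order tensor $T$ and a matrix $D\succ0$, the norm $\|T\|_D$ is the supremum of $T(u,v,w)$ over $\|Du\|=\|Dv\|=\|Dw\|=1$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants as specified in each section. For symmetric matrices they refer to the positive semidefinite order.

\section{Bounds for a general design}\label{sec:gen}

Section~\ref{sec:gensetup} introduces the leverage scores. The bounds are stated in Section~\ref{sec:genTV}, related to earlier work in Section~\ref{sec:compare}, and proved in Section~\ref{sec:genproof}.

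\subsection{Set-up}\label{sec:gensetup}

Let $\rho(dy\mid s)=e^{sy-h(s)}\mu(dy)$ be a nondegenerate exponential family with $h$ finite on all of $\R$. Then $h$ is smooth and $h''>0$. Let $R$ be an $n\times p$ matrix with rows $R_j^\top$. The model $Y_j\sim\rho(\cdot\mid R_j^\top\theta)$ and the prior $\cN(0,G^{-2})$, $G\succ0$, give the posterior $\pi\propto e^{-f}$ with
\begin{equation}\label{eq:f}
f(\theta)=\sum_{j=1}^n\bigl[h(R_j^\top\theta)-Y_jR_j^\top\theta\bigr]+\tfrac12\|G\theta\|^2 .
\end{equation}
This function is strongly convex. We define $\map$, $D_G$ and $\lap$ as in the introduction, and put $\hat s_j=R_j^\top\map$. In this section, constants depend only on $h$ and on the number $L$ in the statements.

\begin{definition}[Leverage scores]
Let $H_0=R^\top R+G^2$ and $K=RH_0^{-1}R^\top$. We set
\[
\kappa_j=K_{jj},\qquad \kmax=\max_j\kappa_j,\qquad \eta^2=\sum_{j=1}^n\kappa_j^2 .
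\]
\end{definition}

These quantities do not depend on the data. The Cauchy--Schwarz inequality and the Woodbury identity give
\begin{equation}\label{eq:var}
\kappa_j=\sup_{u\ne0}\frac{(R_j^\top u)^2}{\|Ru\|^2+\|Gu\|^2},\qquad K=I_n-(I_n+RG^{-2}R^\top)^{-1}.
\end{equation}
In particular $0\preceq K\preceq I_n$. We also need the standardized third derivative at the mode,
\begin{equation}\label{eq:T}
T=\sum_{j=1}^nh'''(\hat s_j)\,a_j^{\otimes3},\qquad a_j=D_G^{-1}R_j .
\end{equation}

\subsection{Upper and lower TV bounds}\label{sec:genTV}

Let $\Delta(\pi)=\inf_\nu\TV(\pi,\nu)$, where $\nu$ ranges over all Gaussian distributions on $\R^p$. The first two results are deterministic.

\begin{proposition}\label{prop:up}
If $\|R\map\|_\infty\le L$, then $\TV(\pi,\lap)\lesssim\eta$.
\end{proposition}

\begin{proposition}\label{prop:low}
There are constants $c,C>0$ with the following property. If $\|R\map\|_\infty\le L$, $\eta\le c$ and $\|T\|_F\ge C\eta\sqrt{\kmax}$, then $\Delta(\pi)\gtrsim1\wedge\|T\|_F$.
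\end{proposition}

The same quantity $\eta$ controls the location of the mode. The next lemma is proved in Appendix~\ref{app:map}.

\begin{lemma}\label{lma:map}
Let $Y_j\sim\rho(\cdot\mid R_j^\top\theta^*)$ be independent, where $\|G\theta^*\|\le1$ and $\|R\theta^*\|_\infty\le L$. For every $\delta\in(0,1]$,
\[
\Prob\bigl(\|R(\map-\theta^*)\|_\infty>\delta\bigr)\lesssim\eta^2/\delta^4 .
\]
\end{lemma}

\subsection{Comparison to prior work}\label{sec:compare}

The proof of Proposition~\ref{prop:up} follows the log-Sobolev method introduced in~\cite{KGB} and used in~\cite{KatsBvM,KS}. We localize to a polyhedron rather than an ellipsoid, and we estimate the gradient one observation at a time rather than through a tensor norm. The posterior tail is then handled by a dilation inequality.

The role of $\|T\|_F$, and the use of hypercontractivity for lower bounds, come from~\cite{KatsSkew}. The remainder bound in that work grows with $p$. We instead bound the fourth-order remainder through leverages and the Gaussian Poincar\'e inequality. An estimate of this kind also appears in~\cite[Lemma 6]{Pitt}.

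\subsection{Proofs of the TV bounds}\label{sec:genproof}

We use three known facts.
\begin{enumerate}
\item[(F1)] Let $\mu_1\propto e^{-f_1}$ and $\mu_2\propto e^{-f_2}$ be smooth probability densities on a convex set, on which $\nabla^2f_1\succeq\lambda I$ with $\lambda>0$. Then $\TV(\mu_1,\mu_2)^2\le(4\lambda)^{-1}\E_{\mu_2}\|\nabla(f_1-f_2)\|^2$. This combines the Pinsker and log-Sobolev inequalities; see~\cite{KGB} and~\cite[Lemma 2.8]{KS}.
\item[(F2)] Let $\mu_1$ be a log-concave probability measure and let $\cU=-\cU$ be closed and convex. Then $\mu_1((t\cU)^c)\le\mu_1(\cU^c)^{(t+1)/2}$ for $t\ge1$; see~\cite{LS,Guedon}.
\item[(F3)] A polynomial $P$ of degree at most three in Gaussian variables satisfies $\E P^4\le3^6(\E P^2)^2$; see~\cite[Theorem 5.10]{Janson}.
\end{enumerate}

In both proofs we work in the coordinates $z=D_G(\theta-\map)$. Then $\lap=\cN(0,I_p)$, and $\E$ denotes expectation under $\lap$. Put $\xi_j=a_j^\top z$. Since $\nabla f(\map)=0$,
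\[
\pi(z)\propto e^{-\|z\|^2/2-V(z)},\qquad V(z)=\sum_{j=1}^nr_j(\xi_j),
\]
where $r_j(t)=h(\hat s_j+t)-h(\hat s_j)-h'(\hat s_j)t-h''(\hat s_j)t^2/2$.

The assumption $|\hat s_j|\le L$ gives $D_G^2\asymp H_0$. Hence the Gram matrix of the $a_j$ satisfies $RD_G^{-2}R^\top\lesssim K\preceq I_n$, and
\begin{equation}\label{eq:frame}
\|a_j\|^2\lesssim\kappa_j,\qquad\Bigl\|\sum_jc_ja_j\Bigr\|^2\lesssim\sum_jc_j^2\quad\text{for all real }c_1,\dots,c_n .
\end{equation}
Let $\cU=\{z:\max_j|\xi_j|\le1\}$. By Markov's inequality,
\begin{equation}\label{eq:gtail}
\lap(\cU^c)\le\E\sum_j\xi_j^4=3\sum_j\|a_j\|^4\lesssim\eta^2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:up}]
We may assume that $\eta$ is below a small constant, so that $\lap(\cU)\ge1/2$. Let $\pi'$ and $\lap'$ be the normalized restrictions of $\pi$ and $\lap$ to the convex set $3\cU$.

On $3\cU$ we have $|\hat s_j+\xi_j|\le L+3$. Thus the Hessian of $f$ in the original coordinates is comparable to $H_0$, and hence to $D_G^2$. In other words, $I_p+\nabla^2V\gtrsim I_p$ on $3\cU$. There we also have $|r_j'(\xi_j)|\lesssim\xi_j^2$, so~\eqref{eq:frame} gives $\|\nabla V\|^2\lesssim\sum_j\xi_j^4$. By (F1) and~\eqref{eq:gtail},
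\[
\TV(\pi',\lap')\lesssim\eta .
\]

Next let $x=\pi(\cU^c)<1$. By (F2), $\pi(3\cU)\ge1-x^2$. Therefore
\[
\frac x2\le1-\frac{1-x}{1-x^2}\le\pi'(\cU^c)\le\lap'(\cU^c)+\TV(\pi',\lap')\lesssim\eta .
\]
The triangle inequality now gives $\TV(\pi,\lap)\le\pi((3\cU)^c)+\TV(\pi',\lap')+\lap((3\cU)^c)\lesssim\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
We may assume $t:=\|T\|_F/10>0$. Let $\nu$ be a nondegenerate Gaussian distribution; degenerate ones are at distance one from $\pi$.

Define $w_j(y)=r_j(y)-h'''(\hat s_j)y^3/6$ for $|y|\le1$, and extend $w_j$ continuously by constants on both sides. Then $w_j$ is Lipschitz and $|w_j'(y)|\lesssim|y|^3$. For $W=\sum_jw_j(\xi_j)$, the Gaussian Poincar\'e inequality and~\eqref{eq:frame} give
\begin{equation}\label{eq:W}
\Var W\le\E\|\nabla W\|^2\lesssim\sum_j\E\xi_j^6\lesssim\kmax\,\eta^2 .
\end{equation}

On $\cU$ we have $V=T(z,z,z)/6+W$. Consequently
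\[
\log(\nu/\pi)=P+(W-\E W)\quad\text{on }\cU,
\]
where $P(z)$ equals $T(z,z,z)/6$ plus a polynomial of degree at most two. The projection of $P$ onto the third Hermite chaos does not depend on $\nu$, and has squared norm $\|T\|_F^2/6$. So $\E P^2\ge\|T\|_F^2/6\ge16t^2$. By (F3) and the Paley--Zygmund inequality,
\[
\lap(|P|\ge2t)\ge\lap\bigl(P^2\ge\tfrac14\E P^2\bigr)\ge\tfrac9{16}\,3^{-6}=:4c_0 .
\]

If $C$ is large, then $\lap(|W-\E W|>t)\le c_0$ by~\eqref{eq:W}. If $c$ is small, then $\lap(\cU^c)\le c_0$ by~\eqref{eq:gtail}, and $\TV(\pi,\lap)\le c_0$ by Proposition~\ref{prop:up}. Hence the set $\Omega=\{|\log(\nu/\pi)|\ge t\}$ satisfies $\lap(\Omega)\ge2c_0$ and $\pi(\Omega)\ge c_0$. On $\Omega$ the densities satisfy $|\pi-\nu|\ge(1-e^{-t})\pi$. We conclude that $\TV(\pi,\nu)\ge c_0(1-e^{-t})/2$.
\end{proof}

\section{The inverse problem with an arbitrary prior basis}\label{sec:inv}

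The model is described in Section~\ref{sec:invsetup} and the main results are stated in Section~\ref{sec:main}. We prove the upper bound in Section~\ref{sec:lev} and construct the worst bases in Section~\ref{sec:constr}.

\subsection{Set-up}\label{sec:invsetup}

\subsubsection{Forward operator}

Fix $d\ge1$ and $\beta>1/2$. Let $E$ be a separable real Hilbert space and let $\cR:E\to C([0,1]^d)$ be linear. We write $H^\alpha$ for the $L^2$-Sobolev space on $\R^d$. Let $\cT$ be the space of smooth functions with compact support in $(0,1)^d$ and integral zero.

\begin{assumption}[Smoothing of order at least $\beta d$]\label{as:A}
For each $q\in E$, the function $\cR q$ is the restriction of some $g\in H^{\beta d}$ with $\|g\|_{H^{\beta d}}\lesssim\|q\|$.
\end{assumption}

\begin{assumption}[Smoothing of order at most $\beta d$]\label{as:B}
There is a linear map $\cS:\cT\to E$ such that $\cR\cS g=g$ and $\|\cS g\|\lesssim\|g\|_{H^{\beta d}}$ for all $g\in\cT$.
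\end{assumption}

Assumption~\ref{as:B} is needed only for the lower bounds. The operators~\eqref{eq:volterra} satisfy both assumptions with $d=\beta=1$. Indeed, the differential equation bounds $\|g\|_\infty$, and then $\|g'\|_{L^2}$, by a multiple of $\|q\|$, and we can take $\cS g=ag'+bg$. For general $d$ and $\beta$, both assumptions hold on $E=L^2(\R^d)$ for convolution with a real kernel whose Fourier transform has modulus $\asymp(1+|\omega|)^{-\beta d}$.

\subsubsection{Statistical model}

Let $n=n_0^d$, and let $x_1,\dots,x_n$ be the points of $\{1/n_0,2/n_0,\dots,1\}^d$. Let $p\ge1$ be arbitrary, and let
\[
1\ge\sigma_1\ge\dots\ge\sigma_p>0,\qquad n\sigma_1^2\ge1 .
\]
The $\sigma_k$ may depend on $n$. Given an orthonormal system $\Phi=(\phi_1,\dots,\phi_p)$ in $E$, which we call the basis, put $q_\theta=\sum_k\theta_k\phi_k$. We study the posterior~\eqref{eq:f} with
\[
R_{jk}=(\cR\phi_k)(x_j),\qquad G=\diag(\sigma_1^{-1},\dots,\sigma_p^{-1}).
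\]
The quantities in~\eqref{eq:eps} are well defined and satisfy
\begin{equation}\label{eq:order}
1\le m\le M_m\le\dots\le M_1\le n^{1/(2\beta)},\qquad m^2/n\le\eps^2 .
\end{equation}

Under $\Prob_{\theta^*}$, the observations $Y_j\sim\rho(\cdot\mid(\cR q_{\theta^*})(x_j))$ are independent. For a fixed $c_*>0$, we consider truths in the sets
\[
\Theta=\{\theta:\|G\theta\|\le1\},\qquad
\Theta_*=\bigl\{\theta\in\Theta:\ |h'''((\cR q_\theta)(x))|\ge c_*\text{ for all }x\in[0,1]^d\bigr\}.
\]
If $\theta\in\Theta$, then $\|q_\theta\|\le1$. By Assumption~\ref{as:A} and Sobolev embedding, the functions $\cR q_\theta$ are then bounded and equicontinuous, uniformly in $\Phi$. If $h'''(0)\ne0$, then $0\in\Theta_*$ for small $c_*$. For Poisson noise $h(s)=e^s$, and $\Theta_*=\Theta$ for small $c_*$.

In this section, constants and the phrase ``$n$ large'' may depend on $h,d,\beta,c_*$ and on the constants in the two assumptions. In statements about $\sigma_k=k^{-\gamma}$ they may also depend on $\gamma$. They do not otherwise depend on $(\sigma_k)$, and they never depend on $n$, $p$, $\Phi$ or $\theta^*$.

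\subsection{Worst-case TV error and comparison to prior work}\label{sec:main}

\begin{theorem}[Every basis]\label{thm:up}
Under Assumption~\ref{as:A}, for every $\Phi$ and every $\theta^*\in\Theta$,
\[
\E_{\theta^*}\TV(\pi,\lap)\lesssim1\wedge\eps .
\]
Moreover, for any data such that $\|R\map\|_\infty\le L$, we have $\TV(\pi,\lap)\lesssim\eps$ with a constant that also depends on $L$.
\end{theorem}

\begin{theorem}[A worst basis]\label{thm:low}
Suppose Assumptions~\ref{as:A} and~\ref{as:B} hold and $n$ is large. There is a basis $\Phi$ such that for every $\theta^*\in\Theta_*$, with $\Prob_{\theta^*}$-probability at least $1/2$,
\[
\Delta(\pi)\gtrsim1\wedge\eps .
\]
If $\eps$ is at most a small constant $c_1$, then the probability is at least $1-C\eps^2$, and $\phi_{m+1},\dots,\phi_p$ may be any orthonormal completion of $\phi_1,\dots,\phi_m$.
\end{theorem}

Together, these give our main result.

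\begin{corollary}\label{cor:main}
Suppose Assumptions~\ref{as:A} and~\ref{as:B} hold, $h'''(0)\ne0$, and $n$ is large. Then
\[
\sup_\Phi\sup_{\theta^*\in\Theta}\E_{\theta^*}\Delta(\pi)\ \asymp\ \sup_\Phi\sup_{\theta^*\in\Theta}\E_{\theta^*}\TV(\pi,\lap)\ \asymp\ 1\wedge\eps .
\]
If $\sigma_k=k^{-\gamma}$ with $\gamma\ge0$ and $p\ge n^{1/(2\beta+2\gamma)}$, then $\eps$ satisfies~\eqref{eq:three}. In that case the worst-case error tends to zero if and only if $\beta+\gamma>1$.
\end{corollary}

\begin{proof}
Use $\Delta(\pi)\le\TV(\pi,\lap)$, Theorem~\ref{thm:up}, and Theorem~\ref{thm:low} with $c_*=|h'''(0)|$ and $\theta^*=0$. In the polynomial case,
\[
m=\lfloor n^{1/(2\beta+2\gamma)}\rfloor,\qquad\eps^2=n^{-1+1/(2\beta)}\sum_{k=1}^mk^{-\gamma/\beta}.
\]
The sum is of order $m^{1-\gamma/\beta}$, $\log m$ or $1$ according as $\gamma<\beta$, $\gamma=\beta$ or $\gamma>\beta$. Since $n^{1/(2\beta)}\asymp m^{1+\gamma/\beta}$, this gives~\eqref{eq:three}. The last claim follows from~\eqref{eq:three} and $\beta>1/2$.
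\end{proof}

The condition $h'''(0)\ne0$ excludes the symmetric binomial family from the corollary. Theorem~\ref{thm:up} still applies to that family.

The basis in Theorem~\ref{thm:low} depends on $n$. The next result shows that saturation also occurs for a basis chosen once and for all.

\begin{theorem}[A fixed basis]\label{thm:fixed}
Under Assumptions~\ref{as:A} and~\ref{as:B}, there is a complete orthonormal basis $(\phi_k)_{k\ge1}$ of $E$ with the following property. Let $\sigma_k=k^{-\gamma}$ with $\gamma\ge\beta$, let $n$ be large, and use the first $p\ge2\log_2n$ basis functions. Then for every $\theta^*\in\Theta_*$, with probability at least $1-C\eps^2=1-o(1)$,
\[
\Delta(\pi)\gtrsim n^{-\frac12+\frac1{4\beta}}(\log n)^{-\gamma/(2\beta)} .
\]
\end{theorem}

We now return to the general bound~\eqref{eq:KSgen}. For any neighborhood of $\map$ used to define $\tau_3(D)$, we have $\tau_3(D)\ge\|\nabla^3f(\map)\|_D$.

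\begin{proposition}[Limit of tuning $D$]\label{prop:barrier}
In the setting of Theorem~\ref{thm:low}, suppose $\eps\le c_1$. For the basis constructed there, with probability at least $1-C\eps^2$, every $D\succ0$ with $\|D_G^{-1}D\|=1$ satisfies
\[
\|\nabla^3f(\map)\|_D\,\Tr(D_G^{-2}D^2)\gtrsim\frac{M_1^{1/6}}{\sqrt n}\sum_{k=1}^mM_k^{1/3}.
\]
\end{proposition}

For $\sigma_k=k^{-\gamma}$, the right side divided by $\eps$ equals
\[
\sum_{k\le m}k^{-\gamma/(3\beta)}\Big/\Bigl(\sum_{k\le m}k^{-\gamma/\beta}\Bigr)^{1/2}.
\]
This grows at least like a positive power of $m$ whenever $\gamma<3\beta$.

\begin{remark}[The singular basis]
Consider the setting of~\cite[Corollary 3.8]{KS}. There $|R_{jk}|\lesssim k^{-\beta}$, and $H_0\asymp\diag(nk^{-2\beta}+k^{2\gamma})$ by~\cite[Lemma 3.10]{KS}. Hence $\kappa_j\lesssim\sum_{k\le p}(n+k^{2\beta+2\gamma})^{-1}\lesssim m/n$. Proposition~\ref{prop:up} then improves~\eqref{eq:KS} to $m/\sqrt n$. By~\eqref{eq:three}, for large $p$ this rate holds uniformly over bases exactly when $\gamma<\beta$.
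\end{remark}

\begin{remark}[The restriction $\beta>1/2$ is needed]
Suppose that $\cR$ maps into $L^2$ and satisfies Assumption~\ref{as:B} with $0\le\beta\le1/2$. Let $\sigma_1=1$, $\theta^*=0$ and $h'''(0)\ne0$. Rescaling a fixed function gives $g\in\cT$ that equals one at one interior grid point $x_j$, vanishes at the other grid points, and has $\|\cS g\|^2\lesssim n^{2\beta-1}\le1$.

The vectors $\cS\tilde g$, with $\tilde g\in\cT$ vanishing on the grid, form an infinite-dimensional space. Choose orthonormal $\psi_1,\dots,\psi_p$ in it, orthogonal to $\cS g$. Let $\phi_1=c\,\cS g+c'\psi_1$ have unit norm, with $c>0$ a small fixed constant, and let $\phi_k=\psi_k$ for $k\ge2$.

The posterior density of $\theta_1$ is then proportional to $\exp(cY_j\theta_1-h(c\theta_1)-\theta_1^2/2)$. It is not Gaussian, and the law of $Y_j$ does not depend on $n$. So $\E\Delta(\pi)$ is bounded away from zero, however fast the $\sigma_k$ decay.
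\end{remark}

\subsection{A leverage inequality and the upper bound}\label{sec:lev}

By Proposition~\ref{prop:up}, we need to bound $\eta$ uniformly in $\Phi$. The largest leverage can be of order $M_1/n$, so the estimate $\eta^2\le n\kmax^2$ is too crude. The point is that only a few prior directions have large variance, and each adds at most one to the total leverage.

We start from a sampling inequality of a standard type (compare~\cite{WR}), proved in Appendix~\ref{app:sob}.

\begin{lemma}\label{lma:samp}
Under Assumption~\ref{as:A}, there is a constant $C_0$ such that for all $q\in E$ and $t\ge1$,
\[
\max_j|(\cR q)(x_j)|^2\le\frac{C_0t}n\Bigl(\sum_{i=1}^n|(\cR q)(x_i)|^2+nt^{-2\beta}\|q\|^2\Bigr).
\]
\end{lemma}

\begin{theorem}\label{thm:lev}
Under Assumption~\ref{as:A}, for every $\Phi$ and every $t\ge1$,
\begin{equation}\label{eq:level}
\sum_{j=1}^n\Bigl(\kappa_j-\frac{C_0t}n\Bigr)_+\le\#\{k:\ M_k>t\}.
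\end{equation}
Consequently $\kmax\le C_0M_1/n$ and $\eta^2\le(4C_0+8C_0^2)\,\eps^2$.
\end{theorem}

\begin{proof}
Let $r=\#\{k:M_k>t\}$. Define $R',G',K'$ like $R,G,K$, but with the first $r$ basis functions deleted; if $r=p$, then $K'=0$. For $q=\sum_{k>r}u_k\phi_k$, orthonormality gives
\[
\|G'u\|^2=\sum_{k>r}nM_k^{-2\beta}u_k^2\ge nt^{-2\beta}\|q\|^2 .
\]
Lemma~\ref{lma:samp} and the first formula in~\eqref{eq:var} show that $K'_{jj}\le C_0t/n$ for all $j$.

Let $\Sigma=RG^{-2}R^\top$, and let $\Sigma'$ be the corresponding matrix after deletion. Then $\Sigma-\Sigma'$ is positive semidefinite of rank at most $r$. By the second formula in~\eqref{eq:var},
\[
K-K'=(I_n+\Sigma')^{-1}-(I_n+\Sigma)^{-1}=(I_n+\Sigma')^{-1}(\Sigma-\Sigma')(I_n+\Sigma)^{-1}.
\]
The first expression shows that $0\preceq K-K'\preceq I_n$, and the second that the rank is at most $r$. So the left side of~\eqref{eq:level} is at most $\Tr(K-K')\le r$. Taking $t=M_1$ gives the bound on $\kmax$.

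Now integrate~\eqref{eq:level} over $t\ge m+1$. Since $M_k<m+1$ for $k>m$, we obtain
\[
\frac n{2C_0}\sum_{j=1}^n\Bigl(\kappa_j-\frac{C_0(m+1)}n\Bigr)_+^2\le\sum_{k=1}^p(M_k-m-1)_+\le n\eps^2 .
\]
For $\kappa,y\ge0$ we have $\kappa^2\le2(\kappa-y)_+^2+2y^2$. Hence $\eta^2\le4C_0\eps^2+2C_0^2(m+1)^2/n$. Finally, $(m+1)^2/n\le4\eps^2$ by~\eqref{eq:order}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
The deterministic statement follows from Proposition~\ref{prop:up} and Theorem~\ref{thm:lev}. For $\theta^*\in\Theta$ we have $\|R\theta^*\|_\infty\lesssim1$. By Lemma~\ref{lma:map} with $\delta=1$, we get $\|R\map\|_\infty\lesssim1$ outside an event of probability $O(\eps^2)$. Thus $\E_{\theta^*}\TV(\pi,\lap)\lesssim\eps+\eps^2$, and the TV distance is at most one.
\end{proof}

\subsection{Construction of the worst bases}\label{sec:constr}

We first explain the idea. A bump of height one on a cube of volume $1/M$ is seen by about $n/M$ observations. If it is produced by a direction with prior variance $\sigma_k^2$, its prior energy is about $\sigma_k^{-2}M^{2\beta-1}$. These two numbers agree at $M=M_k$. The $k$th direction then behaves like a parameter estimated from $n/M_k$ observations, with squared skewness $M_k/n$. We place $m$ such bumps side by side, so that their squared skewnesses add up to $\eps^2$.

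Fix $\chi\in\cT$ with $\int\chi^3>0$; a tall narrow bump minus a low wide one will do. For a dyadic cube $Q=y+[0,\ell]^d\subset[0,1]^d$ of volume $|Q|=\ell^d$, put
\[
\chi_Q(x)=\chi((x-y)/\ell),\qquad e_Q=\cS\chi_Q .
\]
Thus $\cR e_Q=\chi_Q$. The following estimates are proved in Appendix~\ref{app:sob}.

\begin{lemma}\label{lma:bump}
Suppose Assumptions~\ref{as:A} and~\ref{as:B} hold.
\begin{enumerate}
\item[(i)] For finitely many dyadic cubes $Q_k$ with disjoint interiors and real numbers $y_k$,
\[
\Bigl\|\sum_ky_ke_{Q_k}\Bigr\|^2\lesssim\sum_ky_k^2|Q_k|^{1-2\beta}.
\]
\item[(ii)] There is a constant $\delta\in(0,1]$ with the following property. If $\theta^*\in\Theta_*$, $\|R(\map-\theta^*)\|_\infty\le\delta$ and $1/(\delta n)\le|Q|\le\delta$, then
\[
\sum_j\chi_Q(x_j)^2\lesssim n|Q|,\qquad\Bigl|\sum_jh'''(\hat s_j)\chi_Q(x_j)^3\Bigr|\gtrsim n|Q| .
\]
\end{enumerate}
\end{lemma}

From now on $\delta$ is this constant, and $\mathcal A$ is the event $\{\|R(\map-\theta^*)\|_\infty\le\delta\}$. On $\mathcal A$ we have $\|R\map\|_\infty\lesssim1$ and $D_G^2\asymp H_0$.

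\begin{lemma}\label{lma:constr}
Suppose Assumptions~\ref{as:A} and~\ref{as:B} hold, $n$ is large, and $1\le N\le m$. There are orthonormal $\phi_1,\dots,\phi_N$ such that the following holds for every completion to a basis $\Phi$ and every $\theta^*\in\Theta_*$. On $\mathcal A$, there is a $p\times N$ matrix $J$ with columns $v_1,\dots,v_N$ such that
\begin{equation}\label{eq:constr}
\|J\|\lesssim1,\qquad|T(v_k,v_k,v_k)|\gtrsim\sqrt{M_k/n}\quad\text{for }k\le N .
\end{equation}
In particular, $\|T\|_F^2\gtrsim\eps_N^2:=n^{-1}\sum_{k\le N}M_k$.
\end{lemma}

\begin{proof}
We choose dyadic cubes $Q_1,\dots,Q_N$ with $2^{-d}\delta/M_k<|Q_k|\le\delta/M_k$. By~\eqref{eq:order}, their total volume is at most $N/M_N\le1$. They can be given disjoint interiors by placing the largest first: at each step the occupied region is a union of dyadic cubes of the current size, and it has volume less than one. Also $n|Q_k|\gtrsim n^{1-1/(2\beta)}$, so Lemma~\ref{lma:bump}(ii) applies for large $n$.

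The $e_{Q_k}$ are linearly independent, because their images under $\cR$ are. Let $\phi_1,\dots,\phi_N$ be their Gram--Schmidt orthonormalization, in this order. Define $u^{(k)}\in\R^p$ by $q_{u^{(k)}}=e_{Q_k}$. Only the first $k$ coordinates of $u^{(k)}$ can be nonzero.

Let $u=\sum_{k\le N}y_ku^{(k)}$. The bumps have disjoint supports, so Lemma~\ref{lma:bump}(ii) gives
\begin{equation}\label{eq:Ru}
\|Ru\|^2\lesssim\sum_{k\le N}y_k^2\,n/M_k .
\end{equation}
To bound $\|Gu\|$, note that $u$ and $\sum_{k\ge i}y_ku^{(k)}$ have the same coordinates of index $l\ge i$. By Lemma~\ref{lma:bump}(i),
\[
\sum_{l\ge i}u_l^2\le\Bigl\|\sum_{k=i}^Ny_ke_{Q_k}\Bigr\|^2\lesssim\sum_{k=i}^Ny_k^2M_k^{2\beta-1}.
\]
Put $\sigma_0^{-2}=0$. The increments $\sigma_i^{-2}-\sigma_{i-1}^{-2}$ are nonnegative, so summation by parts yields
\begin{equation}\label{eq:Gu}
\|Gu\|^2=\sum_{i=1}^N(\sigma_i^{-2}-\sigma_{i-1}^{-2})\sum_{l\ge i}u_l^2\lesssim\sum_{k\le N}y_k^2\sigma_k^{-2}M_k^{2\beta-1}=\sum_{k\le N}y_k^2\,n/M_k .
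\end{equation}

Set $v_k=(M_k/n)^{1/2}D_Gu^{(k)}$. Since $D_G^2\asymp H_0$, the bounds~\eqref{eq:Ru} and~\eqref{eq:Gu} say that $\|J\|\lesssim1$. By~\eqref{eq:T} and Lemma~\ref{lma:bump}(ii),
\[
|T(v_k,v_k,v_k)|=(M_k/n)^{3/2}\Bigl|\sum_jh'''(\hat s_j)\chi_{Q_k}(x_j)^3\Bigr|\gtrsim\sqrt{M_k/n}.
\]
This proves~\eqref{eq:constr}. The last claim follows from
\[
\sum_{k\le N}T(v_k,v_k,v_k)^2\le\|T(J\cdot,J\cdot,J\cdot)\|_F^2\le\|J\|^6\|T\|_F^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $c_1\le1$ be a small constant, chosen below. For large $n$ we have $\eps_1^2=M_1/n\le c_1^2$. Let $N\le m$ be the largest index with $\eps_N\le c_1$, and take $\phi_1,\dots,\phi_N$ from Lemma~\ref{lma:constr}.

If $\eps\le c_1$, then $N=m$ and $\eps_N=\eps$. We complete the basis in any way. Theorem~\ref{thm:lev} gives $\eta\lesssim\eps_N$.

If $\eps>c_1$, then $N<m$ and $c_1^2<\eps_{N+1}^2\le2\eps_N^2$. We complete the basis with vectors $\phi$ such that $\cR\phi$ vanishes on the grid. This is possible because these are finitely many linear constraints, and $E$ is infinite-dimensional by Assumption~\ref{as:B}. The added columns of $R$ are zero, so $K$ is the same as for the system $\phi_1,\dots,\phi_N$ alone. Since $M_N\ge N$, Theorem~\ref{thm:lev} with $p=N$ again gives $\eta\lesssim\eps_N$.

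In both cases $\eta\lesssim\eps_N\le c_1$, with a constant independent of $c_1$. By Lemma~\ref{lma:map}, $\Prob_{\theta^*}(\mathcal A^c)\lesssim\eps_N^2$. We fix $c_1$ so small that this probability is at most $1/2$ and that $\eta$ meets the smallness condition of Proposition~\ref{prop:low}. Then $\eps_N\asymp1\wedge\eps$.

On $\mathcal A$, Lemma~\ref{lma:constr} gives $\|T\|_F\gtrsim\eps_N\gtrsim\eta$. Moreover $\kmax\lesssim n^{-1+1/(2\beta)}\to0$. So Proposition~\ref{prop:low} applies for large $n$, and gives $\Delta(\pi)\gtrsim\eps_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $Q_l=[0,2^{-l}]^d$ for $l\ge1$, and let $(\psi_l)$ be any orthonormal basis of $E$. Apply the Gram--Schmidt procedure to $e_{Q_1},\psi_1,e_{Q_2},\psi_2,\dots$, skipping dependent vectors. This gives a complete orthonormal basis with $e_{Q_l}\in\operatorname{span}(\phi_1,\dots,\phi_{2l})$.

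Let $M=(n/(\log n)^{2\gamma})^{1/(2\beta)}$, and choose $l$ with $2^{ld}\le M<2^{(l+1)d}$. For large $n$ we have $1\le l\le\log_2n$, and $Q_l$ meets the size condition in Lemma~\ref{lma:bump}(ii). Define $u\in\R^p$ by $q_u=e_{Q_l}$. On $\mathcal A$, Lemma~\ref{lma:bump} gives
\[
\|D_Gu\|^2\lesssim n/M+(2l)^{2\gamma}M^{2\beta-1}\lesssim n/M,\qquad|T(D_Gu,D_Gu,D_Gu)|\gtrsim n/M .
\]
Hence
\[
\|T\|_F\gtrsim\sqrt{M/n}=n^{-\frac12+\frac1{4\beta}}(\log n)^{-\gamma/(2\beta)} .
\]
Since $\gamma\ge\beta$, Theorem~\ref{thm:lev} gives $\eta\lesssim\eps\lesssim n^{-1/2+1/(4\beta)}\sqrt{\log n}$ and $\kmax\lesssim n^{-1+1/(2\beta)}$. Thus $\eta\to0$ and $\eta\sqrt{\kmax}=o(\sqrt{M/n})$. Proposition~\ref{prop:low} and Lemma~\ref{lma:map} complete the proof.
\end{proof}

\begin{remark}[Haar wavelets]\label{rk:haar}
The constructions use $\chi_Q$ and $e_Q$ only through the support of $\chi_Q$, the identity $\cR e_Q=\chi_Q$, and Lemma~\ref{lma:bump}. For $\cR q(x)=\int_0^xq$, we may instead take the tent function $\chi(x)=(1-|2x-1|)_+$ and $e_Q=\chi_Q'$. Part (i) of the lemma holds because the $e_{Q_k}$ are orthogonal with $\|e_Q\|^2=4/|Q|$. The proof of part (ii) needs only that $\chi$ is Lipschitz, is supported in $[0,1]$, and has $\int\chi^3>0$. Each $e_Q$ is now a multiple of a Haar wavelet. So Theorem~\ref{thm:fixed} holds for the ordering of the Haar basis described in Section~\ref{sec:volterra}.
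\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
We work on $\mathcal A$ and use~\eqref{eq:constr} with $N=m$. Put $B=D_G^{-1}D^2D_G^{-1}\preceq I_p$ and $\tau=\|\nabla^3f(\map)\|_D$. By the definition of $\tau$,
\[
\sqrt{M_k/n}\lesssim|T(v_k,v_k,v_k)|\le\tau\,(v_k^\top Bv_k)^{3/2}.
\]
Taking $k=1$ gives $\tau\gtrsim\sqrt{M_1/n}$. Raising the inequality to the power $2/3$ and summing gives
\[
\sum_{k\le m}(M_k/n)^{1/3}\lesssim\tau^{2/3}\Tr(BJJ^\top)\lesssim\tau^{2/3}\Tr B .
\]
Now multiply by $(M_1/n)^{1/6}\lesssim\tau^{1/3}$ and use $\Tr B=\Tr(D_G^{-2}D^2)$.
\end{proof}

\appendix

\section{Proof of the bound on the mode}\label{app:map}

\begin{proof}[Proof of Lemma~\ref{lma:map}]
It suffices to show that $\Prob(\|R(\map-\theta^*)\|_\infty>2\delta)\lesssim\eta^2/\delta^4$ for all $\delta$ below a small constant. Put $s_j=R_j^\top\theta^*$ and $X_j=Y_j-h'(s_j)$. The $X_j$ are independent and centered, and their fourth moments are bounded because $|s_j|\le L$.

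The matrix $H=\nabla^2f(\theta^*)$ is deterministic and satisfies $H\asymp H_0$. Consider one Newton step from the truth,
\[
\tilde\theta=\theta^*-H^{-1}\nabla f(\theta^*)=\theta^*+H^{-1}(R^\top X-G^2\theta^*),\qquad\zeta=R(\tilde\theta-\theta^*).
\]
For $v=H^{-1}R_j$ we have
\[
\zeta_j=\langle Rv,X\rangle-\langle Gv,G\theta^*\rangle,\qquad\|Rv\|^2+\|Gv\|^2\lesssim v^\top Hv\lesssim\kappa_j .
\]
Hence $\E\zeta_j^4\lesssim\kappa_j^2$. By Markov's inequality, $\sum_j\zeta_j^4\le\delta^4$ outside an event of probability $O(\eta^2/\delta^4)$.

Assume that $\sum_j\zeta_j^4\le\delta^4$. Then $\|\zeta\|_\infty\le\delta$. By the definition of $\tilde\theta$,
\[
\nabla f(\tilde\theta)=R^\top w,\qquad w_j=h'(s_j+\zeta_j)-h'(s_j)-h''(s_j)\zeta_j,
\]
and $\|w\|^2\lesssim\sum_j\zeta_j^4\le\delta^4$.

Let $u^\top H_0u=\delta^2$. Then $\|Ru\|_\infty\le\|Ru\|\le\delta$, so $\nabla^2f\gtrsim H_0$ on the segment from $\tilde\theta$ to $\tilde\theta+u$. Taylor's theorem gives
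\[
f(\tilde\theta+u)-f(\tilde\theta)\ge-\|w\|\|Ru\|+c\delta^2\ge-C\delta^3+c\delta^2>0
\]
for small $\delta$. By convexity, $(\map-\tilde\theta)^\top H_0(\map-\tilde\theta)\le\delta^2$. Therefore $\|R(\map-\theta^*)\|_\infty\le\delta+\|\zeta\|_\infty\le2\delta$.
\end{proof}

\section{Proofs of the Sobolev estimates}\label{app:sob}

Throughout this appendix $\alpha=\beta d>d/2$, and $r$ is a fixed integer larger than $\alpha$.

\begin{proof}[Proof of Lemma~\ref{lma:samp}]
Let $c_2$ be a small constant. If $t\ge c_2n$, the claim holds with $C_0=1/c_2$. Suppose $1\le t<c_2n$, and put $\ell=t^{-1/d}\le1$. Fix $j$ and a cube $Q\subset[0,1]^d$ of side $\ell$ that contains $x_j$.

Let $g$ be the extension of $\cR q$ from Assumption~\ref{as:A}. Write $g=g_0+g_1$, where $g_0$ contains the frequencies $|\omega|\le1/\ell$. Fourier inversion and the Cauchy--Schwarz inequality give
\[
\|g_1\|_\infty\lesssim\ell^{\alpha-d/2}\|q\|,\qquad\|\nabla^rg_0\|_\infty\lesssim\ell^{\alpha-d/2-r}\|q\| .
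\]
So the Taylor polynomial $P$ of $g_0$ at $x_j$, of degree $r-1$, satisfies
\begin{equation}\label{eq:taylor}
\sup_Q|g-P|^2\lesssim\ell^{2\alpha-d}\|q\|^2=t^{1-2\beta}\|q\|^2 .
\end{equation}

By scaling and the equivalence of norms on polynomials of degree less than $r$, we have $\sup_Q\|\nabla P\|\lesssim\ell^{-1}\sup_Q|P|$. Hence $|P|\ge\frac12\sup_Q|P|$ on a subcube of $Q$ of side $\gtrsim\ell$. Since $\ell n_0>c_2^{-1/d}$, this subcube contains $\gtrsim n/t$ grid points when $c_2$ is small. Averaging $P^2$ over these points and using~\eqref{eq:taylor}, we get
\[
\sup_Q|P|^2\lesssim\frac tn\sum_{i=1}^ng(x_i)^2+t^{1-2\beta}\|q\|^2 .
\]
A second use of~\eqref{eq:taylor} gives the same bound for $g(x_j)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:bump}]
(i) Let $\ell_k\le1$ be the side length of $Q_k$. The bumps have disjoint supports, so
\[
\Bigl\|\sum_ky_k\chi_{Q_k}\Bigr\|_{H^i}^2\lesssim\sum_ky_k^2\ell_k^{d-2i}\qquad\text{for }i=0\text{ and }i=r .
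\]
Complex interpolation of weighted $\ell^2$ spaces and of Sobolev spaces~\cite[Chapters 5 and 6]{BL} gives the same bound for $i=\alpha$. Now use $\ell_k^{d-2\alpha}=|Q_k|^{1-2\beta}$ and Assumption~\ref{as:B}.

(ii) After $Q$ is rescaled to the unit cube, the grid has mesh $(n|Q|)^{-1/d}\le\delta^{1/d}$. Since $\chi$ is Lipschitz, the usual Riemann sum estimate gives
\[
\frac1{n|Q|}\sum_jF(\chi_Q(x_j))=\int F(\chi)+O(\delta^{1/d})\qquad\text{for }F(y)=y^2,\ y^3,\ |y|^3 .
\]
This proves the first inequality.

For the second, fix $x\in Q$ and put $\lambda=h'''((\cR q_{\theta^*})(x))$, so that $c_*\le|\lambda|\lesssim1$. The functions $\cR q_{\theta^*}$ are uniformly bounded and equicontinuous, the diameter of $Q$ is $O(\delta^{1/d})$, and $|\hat s_j-(\cR q_{\theta^*})(x_j)|\le\delta$. Hence $\max_{x_j\in Q}|h'''(\hat s_j)-\lambda|\to0$ as $\delta\to0$, uniformly in all other quantities. It follows that
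\[
\frac1{n|Q|}\sum_jh'''(\hat s_j)\chi_Q(x_j)^3=\lambda\int\chi^3+o(1)\qquad\text{as }\delta\to0 .
\]
For small $\delta$, the absolute value of the right side is at least $\frac12c_*\int\chi^3$.
\end{proof}

\end{document}
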